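# Optimal Geometric Last-Iterate Convergence of Uncoupled Dynamics in Bilinear Saddle-Point Problems under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players repeatedly play an unknown bilinear zero-sum game over compact convex sets, and each observes only its own payoff. Maiti et al. (2026) gave uncoupled dynamics for this problem with a high-probability last-iterate rate of $\tilde O(k^{-1/4})$, and asked for the best possible rate. We give deterministic uncoupled dynamics whose duality gap is at most $\exp(-k/(Cr))$ in every round $k\ge Cd^2$. Here $d$ is the larger of the two dimensions, $r\le d$ is the rank of the payoff matrix, and $C$ is a universal constant. The gap therefore stays below $\varepsilon$ after $O(d^2+d\log(1/\varepsilon))$ rounds. The dynamics run in polynomial time and, after $O(d)$ initial calls, use at most one call to a linear optimization oracle per player and round. For $\varepsilon\le d^{-O(1)}$, we show that this number of rounds is optimal for that oracle budget, even among randomized and centralized algorithms.

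## 1 INTRODUCTION

No-regret learners in a zero-sum game approach equilibrium on average, but the strategies they actually play may cycle (Mertikopoulos et al., 2018). This has led to the study of last-iterate convergence, which asks that the current strategies approach equilibrium. With gradient feedback, optimistic methods converge geometrically in bilinear games over polytopes, at a speed that depends on the conditioning of the instance (Wei et al., 2021).

Bandit feedback is harder, because a player must explore in order to learn and the exploratory actions are also required to be near equilibrium. For compact convex action sets, Dong et al. (2024) obtained the rate $k^{-1/6}$ in expectation. Maiti et al. (2026) improved it to $\tilde O(k^{-1/4})$ with high probability, which is the best rate we know of in this model. They left the following question open:

> *How fast can uncoupled dynamics converge in the last iterate, in bilinear games over compact convex sets under bandit feedback?*

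### 1.1 Problem Setting

We use the model of Maiti et al. (2026). The action sets $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ are compact and convex, and they span their spaces. The payoff $f(x,y)=\langle x,Ay\rangle$ lies in $[-1,1]$ on $\mathcal X\times\mathcal Y$. In round $k$ the row player chooses $x_k\in\mathcal X$ and observes $f(x_k,y_k)$, while the column player chooses $y_k\in\mathcal Y$ and observes $-f(x_k,y_k)$.

Dynamics are *uncoupled* if each player uses only its own action set, actions and payoffs. Neither player is given $A$, or the opponent's actions, action set or dimension. A player accesses its set through an oracle that returns a maximizer of any linear function. Running time is counted in exact real arithmetic.

Write $d=\max\{n,m\}$ and $r=\operatorname{rank}A$. We assume $r\geq1$, since otherwise every pair is an equilibrium. The duality gap is
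$$\operatorname{Gap}(x,y)=\max_{x'\in\mathcal X}f(x',y)-\min_{y'\in\mathcal Y}f(x,y').$$
A pair with gap at most $\varepsilon$ is an $\varepsilon$-approximate Nash equilibrium.

### 1.2 Contributions

Our main result (Theorem 2.6) gives deterministic, efficient, uncoupled dynamics with
$$\operatorname{Gap}(x_k,y_k)\le \exp\!\big(-k/(Cr)\big)\qquad\text{for every }k\ge Cd^2 .$$
The bound covers exploration rounds and involves no condition number. The players need not know $d$, $r$, a horizon or a target accuracy. The number of rounds needed to reach and keep gap $\varepsilon$ falls from $\tilde O(d^{12}\varepsilon^{-4})$, the bound of Maiti et al. (2026), to $O(d^2+r\log(1/\varepsilon))$.

Theorem 2.7 shows that both terms are needed when $r=d$. Every algorithm needs $\Omega(d^2)$ rounds to reach gap $cd^{-5}$, and $\Omega(d\log(1/\varepsilon))$ oracle calls to reach gap $\varepsilon$.

Payoffs in this model are exact, and our fastest dynamics use their binary digits to pass information between the players. Geometric convergence does not depend on this device. A *plain* version, which only measures utility vectors by finite differences, has rate $\exp(-k/(Cr^2))$. We also give variants that need no assignment of roles, that tolerate errors in the payoffs, and that achieve any prescribed rate when computation is unlimited (Proposition 2.8).

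### 1.3 Related Work

The closest work is Maiti et al. (2026), which builds on the average-to-last-iterate reduction of Cai et al. (2025). We take from them the idea of playing small perturbations of a fixed point in each phase and undoing the perturbation by linearity. They treat the opponent's perturbation as noise. We cancel it exactly.

Another line of work studies matrix games in which only the payoff of a sampled pair of pure actions is seen (Cai et al., 2023; Fiegel et al., 2025). There, Fiegel et al. (2026) obtain $\tilde O(k^{-1/4})$, and Hait et al. (2026) obtain $\tilde O(k^{-1/2})$ when the opponent's actions are observed. That feedback is inherently noisy, so lower bounds for it do not apply here.

Our inner procedure is a two-party implementation of the decomposition of Cox et al. (2017), with the accuracy certificates of Nemirovski et al. (2010) and the cutting-plane method of Vaidya (1996). Two-party cutting planes with quantized messages go back to Tsitsiklis and Luo (1987). Our frames are affine versions of the barycentric spanners of Awerbuch and Kleinberg (2008). Signalling through play is discussed by Daskalakis et al. (2011), whose stricter model is designed to exclude it, and is used in multiplayer bandits by Boursier and Perchet (2019).

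Our oracle lower bound is a reduction to Braun et al. (2017). Our $\Omega(d^2)$ bound passes through Gaussian linear systems. The reduction from the smallest singular value to linear solving is in the spirit of the matrix-vector bound of Braverman et al. (2020). The sign of a determinant also underlies the quantum lower bounds of Childs (2026) and Augustino et al. (2026). We prove the linear-algebra lemma we need in full and claim no priority for it.

## 2 ALGORITHM WITH GEOMETRIC LAST-ITERATE CONVERGENCE

The algorithm works in phases. Throughout a phase the players stay very close to a pair of *anchors* $(\bar x,\bar y)$ computed in the previous phase. From there they can still evaluate $f$ at any pair, using a *probe* (Section 2.1). They first measure a table of payoffs, which both observe. They then run identical copies of a cutting-plane method, to which each contributes best responses over its own set (Sections 2.2 and 2.3). The result is the next pair of anchors.

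---

**Algorithm 1** (row player; the column player is analogous, with points $c_j$)

*Initialization.* Compute a frame $b_1,\dots,b_{n+1}$ of $\mathcal X$, by Lemma 2.2(a) in the **packed** version and by Lemma 2.2(b) in the **plain** version. Set $\bar x\gets b_1$.

*For phase $t=1,2,\dots$:*

1. Set $D=2^t$ and $\lambda=2^{-D^2}$. Set $\kappa=2^D$ (packed) or $\kappa=2D$ (plain). All probes in this phase use the anchor $\bar x$ and the weight $\lambda$.
2. If $n+1>D$, act in this phase as though the action set were $\{b_1\}$. Pad the frame to $D$ points.
3. Probe the pairs $(b_i,c_j)$, $i,j\in[D]$, in lexicographic order, obtaining the table $M$.
4. Run $\mathrm{Cut}(N)$, with packed reports and $N=D^2$, or with plain reports and $N=\lfloor D^2/\max\{1,\operatorname{rank}M\}\rfloor$.
5. Probe $(b_1,c_1)$ until the phase has used exactly $3D^2$ probes. Then replace $\bar x$ by the output of Step 4.

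---

### 2.1 Probing method and payoff table

Suppose the row player holds $x\in\mathcal X$ and the column player holds $y\in\mathcal Y$. For $\lambda\in(0,1]$, put $x^+=(1-\lambda)\bar x+\lambda x$ and $y^+=(1-\lambda)\bar y+\lambda y$. To *probe* $(x,y)$, the players play the four rounds
$$(x^+,y^+),\quad(x^+,\bar y),\quad(\bar x,y^+),\quad(\bar x,\bar y).$$

**Lemma 2.1 (Probes).** *After the probe both players know $f(x,y)$. Each of its four rounds has gap at most $\operatorname{Gap}(\bar x,\bar y)+4\lambda$.*

*Proof.* Let $\pi_1,\dots,\pi_4$ be the four values of $f$, which both players know. We have $\lambda x=x^+-(1-\lambda)\bar x$ and $\lambda y=y^+-(1-\lambda)\bar y$. Bilinearity gives
$$\lambda^2f(x,y)=\pi_1-(1-\lambda)(\pi_2+\pi_3)+(1-\lambda)^2\pi_4 .$$
Replacing $\bar x$ by $x^+$ changes the payoff against any column action by at most $2\lambda$. The same holds for $\bar y$ and $y^+$. ∎

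A *$(D,\kappa)$-frame* of $\mathcal X$ consists of points $b_1,\dots,b_D\in\mathcal X$ and an affine map $\alpha:\mathbb R^n\to\mathbb R^D$ such that, for all $x\in\mathcal X$,
$$x=\sum_i\alpha_i(x)b_i,\qquad \sum_i\alpha_i(x)=1,\qquad\|\alpha(x)\|_1\le\kappa .$$
A frame is padded by adding copies of $b_1$ with zero coordinates. A singleton has a frame with $\kappa=1$. The next lemma is proved in Appendix A.

**Lemma 2.2 (Frames).** *In polynomial time one can compute (a) an $(n+1,2^{n+1})$-frame with $2n+1$ oracle calls, and (b) an $(n+1,2(n+1))$-frame with $O(n^3)$ oracle calls.*

Thus in every phase the players hold $(D,\kappa)$-frames $(b_i,\alpha)$ and $(c_j,\beta)$ of their current sets. Until Section 2.4, $\mathcal X$ and $\mathcal Y$ denote these current sets. The table $M_{ij}=f(b_i,c_j)$ satisfies
$$f(x,y)=\alpha(x)^\top M\beta(y),\qquad\operatorname{rank}M\le r.$$
Define a skew-symmetric map $J$ on $\mathbb R^{2D}$, a subspace $E$ and a coordinate vector $z$ by
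$$J(\xi,\eta)=(-M\eta,\;M^\top\xi),\qquad E=\operatorname{range}J,\qquad z(x,y)=(\alpha(x),\beta(y)).$$
Both players know $J$ and $E$, and $\dim E=2\operatorname{rank}M$. With $Z=z(\mathcal X\times\mathcal Y)$,
$$\operatorname{Gap}(x,y)=\max_{z'\in Z}\;-\langle Jz(x,y),z'\rangle. \tag{1}$$

### 2.2 Reporting an action pair

A *$\tau$-report* of $(x,y)$ is a vector $a\in E$, known to both players, with $\|a-Jz(x,y)\|_2\le\tau$.

**Lemma 2.3 (Reports).** *Let $D\ge2$ and $\kappa\le2^D$. Players who privately hold $x$ and $y$ can obtain*

- *(plain) a $0$-report, using $2\operatorname{rank}M$ probes;*
- *(packed) a $D^22^{-D^2}$-report, using two probes.*

*Proof.* All choices below are made from $M$ by a fixed rule, so the players agree on them.

For the plain report, choose a basis among the columns of $M$. Probing $(x,c_j)$ for each basis column $j$ reveals $(M^\top\alpha(x))_j$. The other columns are known linear combinations of these, so $M^\top\alpha(x)$ is determined. A basis of rows gives $M\beta(y)$ in the same way.

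For the packed report, suppose first that all rows of $M$ are equal. Then $M^\top\alpha(x)$ is the common row, because the coordinates sum to one. The row player has nothing to send, and its probe is spent on $(b_1,c_1)$.

Otherwise choose $i,i',j$ with $M_{ij}\neq M_{i'j}$. The row player rounds each coordinate of $\alpha(x)$ down to a multiple of $2^{-D^2}$ and writes it with $D^2+D+2$ bits. It concatenates these bits into the binary expansion of a number $\omega\in[0,1)$. Probing $((1-\omega)b_i+\omega b_{i'},\,c_j)$ returns $M_{ij}+\omega(M_{i'j}-M_{ij})$, from which the column player recovers $\omega$.

The second probe does the same with the roles exchanged. Both players now know $J\tilde z$ for some $\tilde z$ with $\|\tilde z-z(x,y)\|_2\le\sqrt{2D}\,2^{-D^2}$. The claim follows from $\|J\|_2\le D$ and $\sqrt{2D}\le D$. ∎

### 2.3 Joint cutting-plane procedure

The volumetric method finds a point in any convex subset of the ball $B(0,R)\subset\mathbb R^p$ that contains a ball of radius $\rho\le R/2$, using $O(p\log(pR/\rho))$ separation queries. We use this guarantee in the following form.

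**Lemma 2.4 (Vaidya, 1996; Anstreicher, 1997).** *There are a universal constant $C_0\ge1$ and a deterministic method with the following property. Given $p$, $R$ and $N$, it queries at most $N$ points $u_s\in\mathbb R^p$, receives a nonzero vector $g_s$ after each, and uses $\mathrm{poly}(p,N)$ arithmetic operations. Whatever the answers, the set*
$$\{v:\|v\|_2\le R,\ \langle g_s,v-u_s\rangle>0\text{ for all }s\}$$
*contains no closed ball of radius $\rho=2pR\,e^{-N/(C_0p)}$.*

Indeed, all the answers would be valid separation answers for such a ball, so the method would have queried a point inside it.

**Procedure $\mathrm{Cut}(N)$.** Both players run this method in the space $E$, with $R=3\kappa$ and budget $N$. A query $u_s=(\xi_s,\eta_s)$ with $\|u_s\|_2>R$ is answered by $g_s=-u_s$. Any other query is called *active* and is answered as follows.

1. With one oracle call each, the players compute
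$$\tilde x_s\in\arg\max_{x\in\mathcal X}\alpha(x)^\top M\eta_s,\qquad \tilde y_s\in\arg\min_{y\in\mathcal Y}\xi_s^\top M\beta(y).$$
2. They obtain a report $a_s$ of $(\tilde x_s,\tilde y_s)$ and set $g_s=Ju_s-a_s\in E$. If $g_s=0$, they stop the method.

Let $h_s(v)=\langle g_s,v-u_s\rangle$ and $K=\{v\in\mathbb R^{2D}:\|v\|_1\le2\kappa\}$. By the same deterministic routine, both players compute a probability vector $\mu$ on the active steps that minimizes
$$\max_{v\in K}\sum_s\mu_sh_s(v) \tag{2}$$
to within $e^{-N}$. The row player outputs $\hat x=\sum_s\mu_s\tilde x_s$ and the column player outputs $\hat y=\sum_s\mu_s\tilde y_s$. If $M=0$, or if no step is active, they output $b_1$ and $c_1$.

**Lemma 2.5 (Cutting planes with inexact reports).** *If all reports are $\tau$-reports with $\tau\le1$, then*
$$\operatorname{Gap}(\hat x,\hat y)\le133\,D^2\kappa^2e^{-N/(2C_0r)}+5\kappa\tau .$$

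The proof is in Section 3.

**Remark:** By Lemma 2.3, Step 4 of Algorithm 1 uses at most $2D^2$ probes. A player whose dimension is too large for the phase behaves exactly like a player with a single action. Every phase is therefore well defined and lasts $12D^2$ rounds, whatever $n$ and $m$ are.

### 2.4 Main result

**Theorem 2.6.** *There is a universal constant $C$ such that the following hold in every game of Section 1.1.*

*(a) If both players run the packed version of Algorithm 1, then*
$$\operatorname{Gap}(x_k,y_k)\le e^{-k/(Cr)}\qquad\text{for all }k\ge Cd^2 .$$

*(b) If both players run the plain version, then*
$$\operatorname{Gap}(x_k,y_k)\le e^{-k/(Cr^2)}\qquad\text{for all }k\ge Cd^2\log(2d).$$

The matching lower bounds are proved in Appendix B.

**Theorem 2.7.** *There is a universal constant $c>0$ such that the following holds for all sufficiently large $d$. Fix a randomized algorithm, which may control both players, a round $k$, and $0<\varepsilon\le cd^{-5}$. Suppose that either*

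*(a) $k\le d^2/7$, or*

*(b) the algorithm makes at most $c\,d\log(1/\varepsilon)$ oracle calls up to round $k$.*

*Then there is a game with $n=m=d$, with valid oracles, in which $\Pr[\operatorname{Gap}(x_k,y_k)\le\varepsilon]<1/2$.*

The packed version makes $O(d+k)$ oracle calls in its first $k$ rounds (Section 4). Among algorithms with this budget, the worst-case number of rounds needed for accuracy $\varepsilon\le cd^{-5}$ is therefore
$$\Theta\big(d^2+d\log(1/\varepsilon)\big).$$

The following variants are proved in Appendix C.

**Proposition 2.8.**

*(i) (No assigned roles.) There is a single randomized algorithm, run by both players without knowing who is the row player, with the following guarantee. For every $\delta\in(0,1)$, with probability at least $1-\delta$, the gap is at most $e^{-k/(C'r)}$ in every round $k\ge C'(d^2+\log(1/\delta))$. Here $C'$ is universal.*

*(ii) (Inexact payoffs.) Suppose the players know $d$ and $\varepsilon\in(0,1)$. Suppose they observe $\pm(f(x_k,y_k)+e_k)$, with adversarial errors $|e_k|\le\varepsilon/(100(d+1)^3)$. Then efficient dynamics keep the gap at most $\varepsilon$ after $O(d^2\log(2d/\varepsilon))$ rounds.*

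*(iii) (Unlimited computation.) For every positive sequence $(\varepsilon_k)$, there are deterministic uncoupled dynamics, with no bound on computation or oracle calls, whose gap is at most $\varepsilon_k$ in every round $k\ge64(d+1)^2$.*

By (iii) and Theorem 2.7(a), the number of rounds needed without a computational budget is $\Theta(d^2)$ for every $0<\varepsilon\le cd^{-5}$.

## 3 TECHNICAL DETAILS FOR THE MAIN RESULT

We first analyze one phase. For later use, we assume about the payoff only that it equals $\alpha(x)^\top M\beta(y)$, with $|M_{ij}|\le2$ and $\operatorname{rank}M\le r$.

*Proof of Lemma 2.5.* If $M=0$, every pair has gap zero. Otherwise $p=\dim E$ satisfies $2\le p\le2\min\{r,D\}$, so the radius in Lemma 2.4 satisfies
$$\rho\le12D\kappa\,e^{-N/(2C_0r)}.$$
It therefore suffices to prove
$$\operatorname{Gap}(\hat x,\hat y)\le11D\kappa\rho+e^{-N}+5\kappa\tau. \tag{3}$$
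Every gap is at most $4\kappa^2$, so we may assume $\rho\le\kappa$.

For an inactive step and $\|v\|_2\le R$, we have $h_s(v)=\|u_s\|_2^2-\langle u_s,v\rangle>0$. Inactive steps thus remove nothing from $B(0,R)$. By Lemma 2.4, some step is active.

*The functions $h_s$ bound the gap.* Fix an active step and let $z_s=z(\tilde x_s,\tilde y_s)$. By construction, $z_s$ minimizes $\langle Ju_s,\cdot\rangle$ over $Z$. Hence, for every $z'\in Z$,
$$\begin{aligned}
-\langle Jz_s,z'\rangle&\le-\langle Jz_s,z'\rangle+\langle Ju_s,z'-z_s\rangle\\
&=\langle J(u_s-z_s),\,z'-u_s\rangle\\
&\le h_s(z')+5\kappa\tau .
\end{aligned}$$
The equality uses the skew-symmetry of $J$. The last line uses $\|J(u_s-z_s)-g_s\|_2\le\tau$ and $\|z'-u_s\|_2\le5\kappa$.

The map $z$ is affine, so $z(\hat x,\hat y)=\sum_s\mu_sz_s$. Average the inequality with weights $\mu_s$, and use (1) and $Z\subseteq K$. The minimax theorem applied to (2) then gives
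$$\operatorname{Gap}(\hat x,\hat y)\le V+e^{-N}+5\kappa\tau,\qquad V:=\max_{v\in K}\ \min_{s\text{ active}}h_s(v).$$

*The value $V$ is small.* If some $g_s=0$, then $V\le0$. Otherwise Lemma 2.4 applies. For active steps,
$$\|g_s\|_2\le\|J\|_2\,(\|u_s\|_2+\|z_s\|_2)+\tau\le2D\cdot5\kappa+1\le11D\kappa .$$
Suppose that $V>11D\kappa\rho$, attained at $v\in K$. Let $v_E$ be the orthogonal projection of $v$ onto $E$. Since $g_s\in E$, we have $h_s(v_E)=h_s(v)$. So every active $h_s$ is positive on the ball of radius $\rho$ around $v_E$ in $E$.

This ball lies in $B(0,R)$, because $\|v_E\|_2\le2\kappa$ and $\rho\le\kappa$. The inactive $h_s$ are therefore positive on it too, contradicting Lemma 2.4. Hence $V\le11D\kappa\rho$, which proves (3). ∎

We now pass from phases to rounds.

*Proof of Theorem 2.6.* Let round $k$ lie in phase $t+1$, and put $D=2^t$. Then
$$k\le12\sum_{j=1}^{t+1}4^j<64D^2. \tag{4}$$
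If $D\ge d+1$, both players used their full action sets in phase $t$. Its output $(\hat x,\hat y)$ is the pair of anchors in phase $t+1$, so Lemma 2.1 gives
$$\operatorname{Gap}(x_k,y_k)\le\operatorname{Gap}(\hat x,\hat y)+4\cdot2^{-4D^2}. \tag{5}$$

(a) Let $k\ge64(20C_0d)^2$. By (4), $D\ge20C_0d\geq d+1$. Apply Lemma 2.5 with $\kappa=2^D$, $N=D^2$ and $\tau=D^22^{-D^2}$. Since $2^{-D^2}\le e^{-D^2/(2C_0r)}$, inequality (5) yields
$$\operatorname{Gap}(x_k,y_k)\le142\,D^24^De^{-D^2/(2C_0r)}\le\exp\Big(5D-\frac{D^2}{2C_0r}\Big).$$
As $D\ge20C_0r$, we have $5D\le D^2/(4C_0r)$. With (4), this gives
$$\operatorname{Gap}(x_k,y_k)\le e^{-D^2/(4C_0r)}\le e^{-k/(256C_0r)}.$$

(b) Here $\kappa=2D$, $\tau=0$ and $N\ge D^2/(2r)$. For $D\ge d+1$, Lemma 2.5 and (5) give
$$\operatorname{Gap}(x_k,y_k)\le533\,D^4e^{-D^2/(4C_0r^2)}.$$
If $k\ge Cd^2\log(2d)$ with $C$ large enough, then (4) implies both $D\ge d+1$ and $533D^4\le e^{D^2/(8C_0d^2)}$. The gap is then at most $e^{-D^2/(8C_0r^2)}\le e^{-k/(512C_0r^2)}$. ∎

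## 4 COMPUTATIONAL EFFICIENCY OF THE ALGORITHM

In the packed version, the row player makes $2n+1$ oracle calls at initialization. After that it makes one call per active step, and each active step occupies eight rounds. It therefore makes at most $2n+1+k$ calls in the first $k$ rounds. The plain version has the same bound with $O(n^3)$ in place of $2n+1$.

The other work in a phase is linear algebra on $M$, the method of Lemma 2.4, and the coding of messages of $O(D^3)$ bits. Problem (2) is a matrix game between at most $D^2$ active steps and the $4D$ vertices of $K$, with entries of size $O(D\kappa^2)$. It can be solved to accuracy $e^{-N}$ in $\mathrm{poly}(D)$ operations.

Since $D=O(\sqrt k)$ in round $k$, the first $k$ rounds cost the row player $\mathrm{poly}(n,k)$ operations. Reaching gap $\varepsilon$ costs $\mathrm{poly}(d,\log(1/\varepsilon))$ operations in total.

## 5 CONCLUSION

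Under exact bandit feedback, uncoupled players can converge geometrically in every bilinear game over compact convex sets. At high accuracy, the optimal number of rounds is $\Theta(d^2+d\log(1/\varepsilon))$ with a bounded number of oracle calls per round, and $\Theta(d^2)$ without that restriction.

Three questions remain. What is the optimal number of rounds when $\varepsilon$ is much larger than $d^{-5}$, or when $n$ and $m$ are very different? Can the exponent $k/r$ be reached without encoding information in payoffs? Finally, our guarantees concern self-play: can they be combined with optimal regret against arbitrary opponents?

# Supplementary Material

Appendix A constructs the frames, Appendix B proves the lower bounds, and Appendix C analyzes the variants.

## A Construction of Frames

*Proof of Lemma 2.2.* (a) Obtain $b_1\in\mathcal X$ with one call. For $i=1,\dots,n$, choose a unit vector $v_i$ orthogonal to the previously defined vectors $q_1,\dots,q_{i-1}$. With two calls, compute
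$$w_i=\max_{x\in\mathcal X}|\langle v_i,x-b_1\rangle|.$$
If $w_i>0$, let $b_{i+1}$ be a maximizer and set $q_i=b_{i+1}-b_1$. If $w_i=0$, call $i$ *degenerate* and set $b_{i+1}=b_1$ and $q_i=v_i$.

We have $\langle v_i,q_j\rangle=0$ for $j<i$ and $\langle v_i,q_i\rangle\ne0$, so the $q_i$ form a basis. Write $x-b_1=\sum_ja_jq_j$, where each $a_j$ is affine in $x$. We claim that for $x\in\mathcal X$, $a_i=0$ if $i$ is degenerate, and $|a_i|\le1+\sum_{j>i}|a_j|$ otherwise.

Assume the claim for all $j>i$. Take the inner product of the expansion with $v_i$. Since $|\langle v_i,q_j\rangle|\le w_i$ for nondegenerate $j$, we get
$$|a_i|\,|\langle v_i,q_i\rangle|\le w_i\Big(1+\sum_{j>i}|a_j|\Big).$$
This proves the claim for $i$. It follows that $1+\sum_j|a_j|\le2^n$, so $\alpha=(1-\sum_ja_j,\,a_1,\dots,a_n)$ has $\|\alpha\|_1\le2^{n+1}$.

(b) Delete the points coming from degenerate indices. The rest are the vertices of a simplex with the same affine hull as $\mathcal X$, and $\alpha$ gives barycentric coordinates. While there are $i$ and $x\in\mathcal X$ with $|\alpha_i(x)|>2$, replace $b_i$ by $x$ and recompute $\alpha$. Each test takes at most $2(n+1)$ calls, and each replacement multiplies the volume of the simplex by $|\alpha_i(x)|>2$.

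For any simplex with vertices in $\mathcal X$, the ratio of its volume to the initial volume is the absolute determinant of the initial coordinates of its vertices. By Hadamard's inequality this is at most $2^{(n+1)^2}$. So there are at most $(n+1)^2$ replacements. At the end $|\alpha_i|\le2$ on $\mathcal X$ for all $i$, and we pad to $n+1$ points. ∎

## B Lower Bounds

### B.1 Number of rounds

Algorithms are assumed measurable, and notation in this appendix is local. For a $p\times p$ matrix $G$ with independent standard Gaussian entries, we use the bound of Sankar et al. (2006, Theorem 3.3):
$$\Pr[\sigma_{\min}(G)\le\eta]\le2.35\sqrt p\,\eta. \tag{6}$$

**Lemma B.1.** *Let $p$ be large, and let $G\in\mathbb R^{p\times p}$ and $g\in\mathbb R^p$ have independent standard Gaussian entries. An algorithm sees $g$, makes at most $\lfloor p^2/6\rfloor-2p$ adaptive linear measurements of $G$, and outputs $w$ with $\|w\|_2\le R$ for some fixed $R$. If the event $S=\{\|Gw-g\|_2\le\zeta\}$ has probability at least $1/3$, then $\zeta\ge c_0p^{-7/2}$, where $c_0>0$ is universal.*

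*Proof.* Append the $p$ measurements that reveal $Gw$. Orthonormalize each measurement matrix against the earlier ones, discard redundant ones, and add further ones until there are exactly $q=\lfloor p^2/6\rfloor-p$. Call these matrices $W_s$, and let $\gamma_s=\langle W_s,G\rangle$.

Let $T$ be the record of $g$, the algorithm's coins and all answers. Then $S$ is determined by $T$. Let $\Pi$ be the orthogonal projection onto $U=\operatorname{span}(W_s)$, let $\Pi^\perp$ be its complement, and let $H=\sum_s\gamma_sW_s$. Let $G_1,G_2$ be fresh standard Gaussian matrices. By induction on $s$ and rotation invariance, the $\gamma_s$ are independent standard Gaussians, and given $T$ the matrix $G$ is distributed as $H+\Pi^\perp G_1$.

Put $F=\det G/\sqrt{p!}$, so that $\mathbb EF^2=1$. Below, $c_1,c_2,c_3$ are positive universal constants.

*Step 1: the conditional mean of $F$ is exponentially small.* Let $\Delta_L$ be the Laplacian along a subspace $L$, and $\Pi_L$ the projection onto it. For a polynomial $P$ and fixed $H$,
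$$\mathbb E\,P(H+t\,\Pi_LG_1)=\sum_{j\ge0}\frac{(t^2/2)^j}{j!}\,\Delta_L^jP(H).$$
This is an identity between polynomials in $t$, so it holds for complex $t$.

The determinant is affine in each entry, so $(\Delta_U+\Delta_{U^\perp})\det=0$. The two operators commute, which gives $\Delta_{U^\perp}^j\det=(-\Delta_U)^j\det$. Using the identity with $(L,t)=(U^\perp,1)$ and with $(L,t)=(U,\mathrm i)$, we obtain
$$\mathbb E[\det G\mid T]=\mathbb E[\det(H+\mathrm i\,\Pi G_1)\mid T].$$

By the AM–GM inequality for singular values, $|\det Q|\le(\|Q\|_F^2/p)^{p/2}$ for every complex matrix $Q$. Here $\|H+\mathrm i\,\Pi G_1\|_F^2$ has the law $\chi^2_{2q}$, and
$$\mathbb E(\chi^2_{2q})^{p/2}\le\big(\mathbb E(\chi^2_{2q})^p\big)^{1/2}\le(2q+2p)^{p/2}.$$
Since $2q+2p\le p^2/3$ and $p!\ge(p/e)^p$,
$$\mathbb E\,\big|\mathbb E[F\mid T]\big|\le(e/3)^{p/2}. \tag{7}$$

*Step 2: the sign of $F$ remains uncertain on $S$.* By Gram–Schmidt, $F^2$ is distributed as $\prod_{j=1}^p(\chi_j^2/j)$ with independent factors. We have $\mathbb E\prod_{j=3}^p(j/\chi_j^2)=p(p-1)/2$, and the first two factors do not depend on $p$. Markov's inequality therefore gives $\Pr[|F|\ge c_1/p]\ge0.9$. Hence $\mathbb E[|F|\mathbf 1_S]\ge c_1/(5p)$.

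Let $B$ be the event that $F$ has the sign that is less likely given $T$, with ties broken arbitrarily. Let $\nu=\Pr[B\mid T]\le1/2$. Multiplying $F$ by its more likely sign gives $|F|-2|F|\mathbf 1_B$. By (7) and Cauchy–Schwarz,
$$\frac{c_1}{5p}\le\mathbb E[|F|\mathbf 1_S]\le(e/3)^{p/2}+2\sqrt{\Pr[S\cap B]}.$$
For large $p$ it follows that $\mathbb E[\nu\mathbf 1_S]=\Pr[S\cap B]\ge c_2/p^2$.

*Step 3: $S$ contains many nearly singular matrices.* Define
$$G(\theta)=H+\Pi^\perp(G_1\cos\theta+G_2\sin\theta).$$
For each $\theta$, the pair $(T,G(\theta))$ has the law of $(T,G)$. Given $T$, the matrices $G(0)$ and $G(\pi/2)$ are independent. Their determinants have opposite signs with conditional probability $2\nu(1-\nu)\ge\nu$.

The speed of the path in Frobenius norm is at most $(\|G_1\|_F^2+\|G_2\|_F^2)^{1/2}$, which exceeds $2p$ with probability $e^{-\Omega(p^2)}$. So with probability at least $c_2/(2p^2)$, the event $S$ holds, the speed is at most $2p$, and $G(\theta_0)$ is singular for some $\theta_0\in[0,\pi/2]$.

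In that case, for $0<\eta\le1$, we have $\sigma_{\min}(G(\theta))\le\eta$ on the interval $[\theta_0,\theta_0+\eta/(2p)]$. Integrating over $\theta\in[0,\pi]$ gives
$$\Pr[S,\ \sigma_{\min}(G)\le\eta]\ge c_3\,\eta/p^3. \tag{8}$$

*Step 4: nearly singular systems are rarely solved.* Let $u$ be a unit left singular vector of $G$ for $\sigma_{\min}(G)$, chosen as a function of $G$. On the event in (8),
$$|\langle u,g\rangle|\le|\langle u,Gw\rangle|+\zeta\le\eta R+\zeta.$$
Given $G$, the variable $\langle u,g\rangle$ is standard Gaussian. By (6), the probability in (8) is thus at most $2.35\sqrt p\,\eta\,(\eta R+\zeta)$. Dividing by $\eta$ and letting $\eta\to0$ proves the lemma. ∎

*Proof of Theorem 2.7(a).* Let $p=d-1$, $R=100p$ and $\Lambda=302p^{3/2}$. Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$, and let
$$\mathcal Y=\{(w,1):\|w\|_2\le R\},\qquad A=\frac1\Lambda\begin{pmatrix}G&-g\\0&0\end{pmatrix}.$$
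For large $p$, standard Gaussian norm bounds and (6) show that, with probability at least $0.9$,
$$\|G\|_2\le3\sqrt p,\qquad\|g\|_2\le2\sqrt p,\qquad\sigma_{\min}(G)\ge1/(50\sqrt p).$$
On this event all payoffs lie in $[-1,1]$. Also $(G^{-1}g,1)$ belongs to $\mathcal Y$ and has payoff zero against every $x$. Therefore
$$\operatorname{Gap}(x,(w,1))\ge\|Gw-g\|_2/\Lambda.$$
Off this event, let the algorithm play a fixed pair whenever its behavior is undefined.

Given $g$, each round is one linear measurement of $G$. For large $d$ we have $k\le d^2/7\le\lfloor p^2/6\rfloor-2p$. Suppose the algorithm had gap at most $\varepsilon$ in round $k$ with probability at least $1/2$ in every game. Then Lemma B.1 would apply with $\zeta=\Lambda\varepsilon$, since $0.9/2>1/3$. This gives $\varepsilon\ge c_0p^{-5}/302$, a contradiction for small $c$. ∎

### B.2 Number of oracle calls

We use Theorem IV.2 of Braun et al. (2017). It provides a finite family of convex functions $\varphi$ on $[-1,1]^p$, each 1-Lipschitz in $\ell_\infty$, together with a first-order oracle. The oracle returns the value and a subgradient $g$ supported on one coordinate, which we may take to satisfy $\|g\|_1\le1$. Finding an $\varepsilon$-minimizer of a uniformly random member with probability at least $1/2$ requires $\Omega(p\log(1/\varepsilon))$ queries.

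*Proof of Theorem 2.7(b).* Let $p=d-1$. After one query at the origin, we may replace $\varphi$ by $\psi=\varphi-\varphi(0)+2$, which takes values in $[1,3]$. Let $\Gamma$ be the compact set of pairs $(g,\gamma)$ with $\|g\|_1\le1$, $\gamma\ge0$, and $\langle g,y\rangle+\gamma\le\psi(y)$ on the cube. These conditions force $\gamma\le2$. Define
$$\mathcal X=\operatorname{conv}\{(g,\gamma),\ (g\pm\gamma e_i,0):(g,\gamma)\in\Gamma,\ i\in[p]\},$$
$$\mathcal Y=[-1,1]^p\times\{1\},\qquad A=I/3.$$
All payoffs lie in $[-1,1]$. The set $\mathcal X$ spans $\mathbb R^d$ because $(0,1)\in\Gamma$.

Consider a direction $(y,t)$, and let $s=\max\{t,\|y\|_\infty\}$. The support function of $\mathcal X$ in this direction is
$$\max_{(g,\gamma)\in\Gamma}\ \langle g,y\rangle+\gamma s .$$
If $s=0$, the origin is a maximizer. If $s>0$, the maximum is at most $s\,\psi(y/s)$. This value is attained by the subgradient $g$ returned at $y/s$, with $\gamma=\psi(y/s)-\langle g,y/s\rangle\ge0$. So one first-order query simulates one oracle call for $\mathcal X$. Payoffs and oracle calls for $\mathcal Y$ need no queries.

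Taking $t=1$ shows that $\max_{x}f(x,(y,1))=\psi(y)/3$ on the cube. Hence
$$\operatorname{Gap}(x,(y,1))\ge(\psi(y)-\min\psi)/3.$$
A pair with gap at most $\varepsilon$ therefore gives an $O(\varepsilon)$-minimizer of $\varphi$, and the cited bound proves the claim. ∎

## C Variants of the Dynamics

*Proof of Proposition 2.8(i).* The players first run *trials* of four rounds each. We describe them for a player with action set $\mathcal X\subset\mathbb R^n$.

The player computes a frame by Lemma 2.2(a) and sets $\bar x=b_1$. In trial $j$ it draws $z,z'$ independently and uniformly from the convex hull of the frame. With $\lambda_j=e^{-4j}/2$, it forms
$$a=(1-\lambda_j)\bar x+\lambda_jz,\qquad a'=(1-\lambda_j)\bar x+\lambda_jz'.$$
By a fair coin, it plays either the *slow* pattern $(a,a,a',a')$ or the *fast* pattern $(a,a',a,a')$.

The trial *succeeds* if its first payoff differs from both its second and its third. Both players see whether this happens. Success is impossible when they use the same pattern. After the first success they start the packed version of Algorithm 1, with the slow player as the row player and its payoff as $f$.

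If the first $n+1$ trials fail, the player fits an affine function by least squares to the actions and payoffs in the first rounds of those trials. In all later trials, $\bar x$ is a maximizer of this function over $\mathcal X$.

Suppose that $f$, restricted to $\mathcal X\times\mathcal Y$, depends on both arguments. When the patterns differ, the two payoff differences being tested are nonzero polynomials in the sampled points. These points have densities on the affine hulls of the action sets, so the trial succeeds almost surely. Each trial therefore succeeds with conditional probability $1/2$. With probability at least $1-\delta$, Algorithm 1 starts within $4\lceil\log_2(1/\delta)\rceil$ rounds, and Theorem 2.6(a) gives the claim.

Otherwise, by symmetry, we may assume $f(x,y)=\phi(x)$ on $\mathcal X\times\mathcal Y$. Then no trial succeeds. The $n+1$ fitted actions almost surely span the affine hull of $\mathcal X$, so the fit equals $\phi$ on $\mathcal X$. Every round $k$ of a trial $j>n+1$ then has gap at most $2\lambda_j\le e^{-k}$. ∎

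*Proof of Proposition 2.8(ii).* Let $D=d+1$, $\kappa=2D$ and $\sigma=\varepsilon/(100D^3)$, and use the frames of Lemma 2.2(b). The players evaluate a pair by playing it for one round. They first obtain a common table $\tilde M$ whose entries are within $\sigma$ of those of $M$. They run $\mathrm{Cut}(N)$ with $\tilde M$ and the corresponding map $\tilde J$, and then play its output forever.

To report $(x,y)$, they measure the $2D$ numbers $-f(b_i,y)$ and $f(x,c_j)$, and project the resulting vector onto $\operatorname{range}\tilde J$. Each measured coordinate is within $\sigma+\kappa\sigma$ of the corresponding coordinate of $\tilde Jz(x,y)$. Projection does not increase the Euclidean error, so this is a $\tau$-report with $\tau=4D^2\sigma\leq 1$.

The proof of Lemma 2.5 applies to the payoff $\alpha^\top\tilde M\beta$, with $D$ in place of $r$. That payoff differs from $f$ by at most $\kappa^2\sigma$. The true gap of the output is thus at most
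$$532D^4e^{-N/(2C_0D)}+40D^3\sigma+8D^2\sigma.$$
This is at most $\varepsilon$ for some $N=O(D\log(D/\varepsilon))$. The procedure takes at most $D^2+2DN$ rounds. ∎

*Proof of Proposition 2.8(iii).* Replace Step 4 of Algorithm 1 by the following exchange, with a tolerance $\tau\le1$. The row player chooses a finite set $\mathcal X_0\subseteq\mathcal X$ such that $\alpha(\mathcal X_0)$ is a $\tau$-net of $\alpha(\mathcal X)$ in $\ell_1$. It approximates each vector in $\alpha(\mathcal X_0)$ by a rational vector, to within $\tau$ in $\ell_1$.

Finite lists of rational vectors form a countable set. A fixed injection into $[0,1]$ therefore lets the row player send its whole list with one probe, as in Lemma 2.3. If all rows of $M$ are equal, the row player's action is irrelevant, and both players use the list $\{e_1\}$ with $\mathcal X_0=\{b_1\}$. The column player does the same.

Both players compute the same equilibrium of the finite game with entries $\tilde\alpha^\top M\tilde\beta$, where $\tilde\alpha$ and $\tilde\beta$ range over the two lists. Each outputs the corresponding mixture of its own points. The entries are within $3\kappa\tau$ of the true payoffs, and restricting a deviation to the net costs at most $\kappa\tau$ per player. So the output has gap at most $8\kappa\tau$.

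Choose $\tau$ in phase $t$ and $\lambda$ in phase $t+1$ so that $8\kappa\tau+4\lambda\le\varepsilon_k$ for every round $k$ of phase $t+1$. If $k\ge64(d+1)^2$, then by (4) the previous phase used the full action sets. Lemma 2.1 completes the proof. ∎
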